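\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\bbR{\mathbb{R}}
\newcommand\bbZ{\mathbb{Z}}
\newcommand\bbE{\mathbb{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cU{\mathcal{U}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title[Element-by-Element Assembly of Sparse SPD Matrices]{Element-by-Element Assembly of Sparse SPD Matrices up to Spectral Equivalence: The Worst-case Number of Interface Unknowns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
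Element-based algebraic multigrid and spectral domain decomposition methods assume that the system matrix is a sum of local positive semidefinite matrices. Kalchev and Vassilevski recover this assembly property for a mortar formulation by adding interface unknowns. This paper determines the cost of that device for an arbitrary sparse symmetric positive definite (SPD) matrix, with one element per row and one interface per edge of the matrix graph. For condition number at most $\kappa$, it is shown that $O(\log\kappa\,\log(2/\varepsilon))$ unknowns per interface give an assembled matrix whose Schur complement is within a factor $1+\varepsilon$ of the given matrix. The main result is that $\log\kappa$ cannot be avoided in the worst case. There are SPD matrices with at most four nonzeros per row for which every assembly with spectral equivalence constant $K$, however it is computed, has on average at least $cK^{-1/2}\log\kappa-1/2$ interface unknowns per row. Hence, for fixed $K>1$, the worst-case number is of exact order $\log\kappa$. For five-point matrices on an $n\times n$ grid, an exact assembly with $O(\log n)$ unknowns per grid edge is shown to exist regardless of the condition number.

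\smallskip
\noindent\textsc{Key words.} element-by-element assembly, local SPSD splitting, mortar method, auxiliary space, static condensation, algebraic multigrid, lower bounds

\smallskip
\noindent\textsc{Mathematics subject classification.} 65F08, 65N55, 65F50, 15B48
\end{abstract}

\maketitle

\section{Introduction}

A conforming stiffness matrix is a sum of small symmetric positive semidefinite (SPSD) element matrices. This \emph{assembly property} assigns a nonnegative energy to every subdomain. The local eigenvalue problems and the convergence theory of element-based algebraic multigrid (AMGe) \cite{AMGe,rhoAMGe} and of spectral domain decomposition \cite{GenEO} are built on it. A general sparse symmetric positive definite (SPD) matrix need not have the property, since its definiteness may rest on cancellations between distant rows.

Kalchev and Vassilevski \cite{KVmortar,KVip} remove a coupling that obstructs assembly, in mortar and interior penalty formulations, by giving every interface its own unknowns. Elements then communicate only through these unknowns. The reformulation serves as an auxiliary space preconditioner \cite{Xu}, and its condensed form is assembled from local SPSD matrices. They note that the approach is algebraic, provided that local SPSD versions of the given matrix are available from the start. This raises two questions. Can interface unknowns \emph{create} the assembly property for a matrix that does not have it? If so, how many are needed?

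Earlier work on local splittings mostly keeps the original unknowns. All SPSD matrices with a given graph split into SPSD matrices supported on cliques exactly when the graph is chordal \cite{AHMR}; see also \cite{GT}. On a prescribed cover, a local SPSD splitting is equivalent to a local Gram representation \cite[Theorem 3.2]{KSW}, which is available, for example, for normal equations \cite{AJS}. Methods for other matrices use substitutes: local extension maps \cite{HV}, local SPSD matrices that bound the given one from below \cite{AG}, or a splitting with a negative part that is treated separately \cite{GS}. An algebraic mortar preconditioner is proposed in \cite{AlgMortar}. Lower bounds on block sizes are known for semidefinite representations of entire convex cones \cite{Fawzi,Averkov}. They do not apply here, because a Schur complement depends nonlinearly on the element matrices.

The main contribution of this paper is an answer to both questions, with the rows of the matrix as elements and the edges of its graph as interfaces. Every SPD matrix with condition number at most $\kappa$ is, within a factor $1+\varepsilon$, the Schur complement of an assembled matrix with $O(\log\kappa\,\log(2/\varepsilon))$ unknowns per interface (Theorem~\ref{thm:upper}). Conversely, there are SPD matrices of order $N$, with at most four nonzeros per row, that require on the order of $N\log\kappa$ interface unknowns for any fixed equivalence constant (Theorem~\ref{thm:lower}). The lower bound puts no restriction on the entries of the element matrices or on how they are found. It also shows that, on these matrices, auxiliary space preconditioners with a locally assembled auxiliary matrix, a local transfer operator, and $O(N)$ unknowns cannot be optimal: their condition numbers are at least $c\log^2N$ (Corollary~\ref{cor:aux}).

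The upper bound combines known tools. These are Zolotarev's approximation of the square root, familiar from matrix functions \cite{HHT}, and the use of auxiliary fields to make such functions local, as in lattice field theory \cite{Luscher}. The lower bound needs a new argument. An assembly forces the energy projections onto subdomains to be additive, up to an error whose trace norm is controlled by the number of interface unknowns. A small ladder network with some negative conductances violates this additivity, although from its ends it cannot be distinguished from two plain wires. It can therefore be inserted on every length scale, and the violations accumulate in mutually orthogonal subspaces. The accumulation over scales resembles the use of diamond graphs in metric embedding theory \cite{GNRS}.

Section~\ref{sec:basic} fixes the setting. The reformulation is constructed in Section~\ref{sec:mortar}, together with an exact variant on square grids, and Section~\ref{sec:cond} derives the associated preconditioner. Section~\ref{sec:analysis} proves the lower bound. The examples in Section~\ref{sec:examples} concern the dependence on $\varepsilon$ and the alternative of enlarging the elements. Section~\ref{sec:concl} lists what remains open.

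\section{Basics}\label{sec:basic}

For a symmetric matrix $X$, write $X[u]=u^TXu$. The relation $X\preceq Y$ means that $Y-X$ is SPSD, and $|\cdot|$ denotes the Euclidean norm or the cardinality of a set. The letters $c$ and $C$ stand for positive absolute constants.

\subsection{Elements and faces}

Let $A=(a_{ij})$ be an SPD matrix of order $N$. Its graph $G$ has the nodes $1,\dots,N$ and an edge $\{i,j\}$ whenever $i\ne j$ and $a_{ij}\neq0$. The nodes play the role of \emph{elements} and the edges that of \emph{faces}. For a set of nodes $T$, let $\partial T$ be the set of faces with exactly one end in $T$.

\subsection{Assemblies}

An \emph{assembly} is a family of SPSD quadratic forms $e_i(u_i,z)$, $i=1,\dots,N$, where $z$ is a finite vector of auxiliary unknowns. Its Schur complement $S$ on the original unknowns is given by
\begin{equation}\label{eq:S}
S[u]=\min_z\sum_{i=1}^N e_i(u_i,z).
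\end{equation}
The minimum is attained, and a minimizer $z(u)$ can be chosen linearly in $u$. The assembly has \emph{quality} $K$ for $A$ if
\[
A\preceq S\preceq KA,
\]
and it is \emph{exact} if $S=A$.

The assembly is \emph{on $G$} if every coordinate of $z$ either occurs in a single form, or occurs only in two forms $e_i$ and $e_j$ for which $F=\{i,j\}$ is a face. The former are \emph{interior} unknowns and the latter are the \emph{interface} unknowns of $F$. This is the coupling pattern of \cite{KVmortar}. If $F$ has $m_F$ interface unknowns, then $\max_Fm_F$ is the \emph{width} and $\sum_Fm_F$ is the \emph{size} of the assembly. The same definitions apply when $u_i$ is a vector.

Linear relations between the unknowns will be imposed by penalties, whose effect is described next.

\begin{lemma}\label{lem:pen}
Suppose that $\sum_ie_i=|o(u,z)|^2+M|\xi(u,z)|^2$, where $M>0$, the maps $o$ and $\xi$ are linear, and $z\mapsto\xi(0,z)$ is a bijection. Then $o=Lu+J\xi$ for unique matrices $L$ and $J$, and
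\[
S=L^T(I+M^{-1}JJ^T)^{-1}L.
\]
\end{lemma}
\begin{proof}
Use $(u,\xi)$ as coordinates and minimize $|Lu+J\xi|^2+M|\xi|^2$ over $\xi$.
\end{proof}

For example, let $A=\sum_iA_i$, where $A_i$ is SPSD and supported on $i$ and its neighbors. Copying the nodal values to the faces with a large penalty gives an assembly on $G$ of width two and quality arbitrarily close to one.

\subsection{The problem}

For $\kappa\ge2$ and $K>1$, let $m(\kappa,K)$ be the least number such that every SPD matrix with $\cond(A)\le\kappa$, of any order, has an assembly on its graph with quality $K$ and width at most $m(\kappa,K)$. The aim is to determine the growth of this quantity in $\kappa$.

\section{Mortar-based formulation}\label{sec:mortar}

Let $A$ be scaled so that its spectrum lies in $[1,\kappa]$. The following result of Zolotarev is used; see \cite{Akhiezer} for the approximant and \cite[Section 3]{BT} for the error bound. For every $n\ge1$ there is a function
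\[
r(x)=w_0+\sum_{l=1}^n\frac{w_l}{x+t_l},\qquad w_l\in\bbR,\quad t_l>0,
\]
such that
\begin{equation}\label{eq:zol}
\left|\frac{\sqrt x}{r(x)}-1\right|\le4\exp\left(-\frac{\pi^2(2n+1)}{\ln(16\kappa)}\right),\qquad x\in[1,\kappa].
\end{equation}
Here $y/r(y^2)$ is the best approximation of type $(2n+1,2n)$ to $\sign y$ on $1\le|y|\le\sqrt\kappa$.

Element $i$ receives interior unknowns $p_{il}$, $l=1,\dots,n$. The face $F=\{i,j\}$ receives $2n$ unknowns $z_{F,i,l}$ and $z_{F,j,l}$, which act as traces of $p_{il}$ and $p_{jl}$. Introduce the residuals
\[
\rho_{il}=(a_{ii}+t_l)p_{il}+\sum_{F=\{i,j\}}a_{ij}z_{F,j,l}-u_i,\qquad \sigma_{F,i,l}=p_{il}-z_{F,i,l},
\]
and the element forms
\begin{equation}\label{eq:elem}
e_i=\Big(w_0u_i+\sum_lw_lp_{il}\Big)^2+M\sum_l\Big(\rho_{il}^2+\sum_{F\ni i}\sigma_{F,i,l}^2\Big).
\end{equation}
Apart from scalars that depend only on $\kappa$ and the accuracy, $e_i$ is determined by row $i$ of $A$.

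\begin{theorem}[spectral equivalence]\label{thm:upper}
Let $A$ be SPD with spectrum in $[1,\kappa]$ and let $0<\varepsilon\le1$. For suitable $n$ and $M$, a constant multiple of the forms \eqref{eq:elem} is an assembly on $G$ of quality $1+\varepsilon$ and width
\[
2n\le2+\pi^{-2}\ln(16\kappa)\ln(32/\varepsilon).
\]
The assembled matrix, in all of the unknowns, is SPD.
\end{theorem}
\begin{proof}
Put $\eta=\varepsilon/8$ and take the least $n\ge1$ for which the right side of \eqref{eq:zol} is at most $\eta$. This gives the stated width. The definitions of the residuals imply
\[
(A+t_lI)p_l=u+\rho_l+\tau_l,\qquad\tau_{il}=\sum_{F=\{i,j\}}a_{ij}\sigma_{F,j,l}.
\]
Thus $u$ and $\xi=(\rho,\sigma)$ may be prescribed freely, and they determine $p$ and then $z$. Lemma~\ref{lem:pen} applies with
\[
L=r(A),\qquad J\xi=\sum_lw_l(A+t_lI)^{-1}(\rho_l+\tau_l).
\]
Each $\sigma_{F,j,l}$ enters only one component of $\tau_l$, and $\sum_ja_{ij}^2\le\kappa^2$. Hence $|\tau_l|\le\kappa|\sigma_l|$ and
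\[
\|J\|^2\le W:=(1+\kappa^2)\sum_{l=1}^n\frac{w_l^2}{(1+t_l)^2}.
\]
For $M=W/\eta$, Lemma~\ref{lem:pen} and \eqref{eq:zol} give
\[
(1+\eta)^{-3}A\preceq(1+\eta)^{-1}r(A)^2\preceq S\preceq r(A)^2\preceq(1-\eta)^{-2}A.
\]
Since $(1+\eta)^3(1-\eta)^{-2}\le1+8\eta$ for $0\le\eta\le1/8$, multiplication by $(1+\eta)^3$ yields quality $1+\varepsilon$. Finally, if the total energy vanishes, then $\xi=0$ and $r(A)u=0$, so all unknowns vanish.
\end{proof}

\begin{remark}
By \eqref{eq:zol}, ten unknowns per face give quality $2$ whenever $\kappa\le10^{12}$. A scaling of $u_i$ can be absorbed into $e_i$, so $\kappa$ may be measured after any diagonal scaling of $A$.
\end{remark}

\subsection*{Square grids}

On a two-dimensional grid, a global construction removes the dependence on both $\kappa$ and $\varepsilon$. In the next statement all edges of the grid count as faces.

\begin{proposition}\label{prop:grid}
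Every SPD matrix whose graph is contained in the $n\times n$ square grid, $n\ge2$, has an exact assembly on that grid of width at most $C\log n$.
\end{proposition}
\begin{proof}
Use nested dissection \cite{George}, cutting each rectangle $Q$ through the middle of its longer side. Let $Q^+$ be $Q$ enlarged by one layer within the grid, and let $\Gamma_Q\subset Q^+$ consist of the separator of $Q$ and the nodes adjacent to $Q$ from outside. Block elimination writes any SPD matrix with the given pattern as a sum of SPSD matrices supported on the sets $\Gamma_Q$. Apply this to $A-\delta I$ for a small $\delta>0$ and distribute $\delta I$ among the terms. The result is $A=\sum_QA_Q$, where $A_Q$ is SPD on $\Gamma_Q$.

Each face belongs to $O(\log n)$ rectangles $Q^+$. Moreover, adding assemblies with separate auxiliary unknowns adds their Schur complements. It therefore suffices to assemble $A_Q$ exactly on $Q^+$ with bounded width.

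Let $X$ be SPD on $\Gamma_Q$. The set $\Gamma_Q$ lies on at most five grid lines and $Q^+$ has bounded aspect ratio. Consequently, $X^{1/2}u$ can be evaluated with $O(1)$ numbers crossing each face, as follows. Assign $O(1)$ inputs to every row of $Q^+$ and $O(1)$ outputs to every column. Inputs on vertical lines keep their own rows, and the others reach their assigned rows along their own columns. Copy each input along its row and accumulate each output along its column.

Make every transmitted number an unknown of the face that it crosses. It is defined by one linear equation in the sending element, and these equations are triangular. With their residuals as $\xi$ and the completed sums as $o$, Lemma~\ref{lem:pen} gives the Schur complement
\[
\Psi_M(X)=X^{1/2}(I+M^{-1}JJ^T)^{-1}X^{1/2},
\]
where $J$ depends continuously on $X$. On a closed ball around $A_Q$ inside the SPD cone, $\Psi_M(X)\to X$ uniformly as $M\to\infty$. For large $M$, the map $X\mapsto A_Q+X-\Psi_M(X)$ sends this ball into itself. Brouwer's theorem provides an $X$ with $\Psi_M(X)=A_Q$.
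\end{proof}

\section{Static condensation}\label{sec:cond}

Let $\cA$ be the assembled matrix of Theorem~\ref{thm:upper} and let $\Pi$ extract the component $u$, so that $\Pi\cA^{-1}\Pi^T=S^{-1}$. Index the unknowns $(u,p)$ by ``$e$'' and the interface unknowns by ``$b$''. The block $\cA_{ee}$ is block diagonal over the elements. Hence the condensed matrix
\[
\Sigma=\cA_{bb}-\cA_{be}\cA_{ee}^{-1}\cA_{eb}
\]
is SPD and is a sum of locally computed SPSD element matrices, with every unknown shared by exactly two elements. This is the structure that \cite{KVmortar} passes to AMGe. For an SPD approximation $Y$ of $\Sigma^{-1}$, define
\[
B^{-1}=\Pi\big(\diag(\cA_{ee}^{-1},0)+HYH^T\big)\Pi^T,\qquad H=\begin{bmatrix}-\cA_{ee}^{-1}\cA_{eb}\\ I\end{bmatrix}.
\]
The argument of \cite[Section 6]{KVmortar} now applies without any local splitting of $A$.

\begin{corollary}
If $\gamma\Sigma^{-1}\preceq Y\preceq\delta\Sigma^{-1}$ with $0<\gamma\le1\le\delta$, then $B$ is SPD and $\cond(B^{-1}A)\le(1+\varepsilon)\delta/\gamma$.
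\end{corollary}
\begin{proof}
Since $\cA^{-1}=\diag(\cA_{ee}^{-1},0)+H\Sigma^{-1}H^T$, it follows that $\gamma S^{-1}\preceq B^{-1}\preceq\delta S^{-1}$. Combine this with Theorem~\ref{thm:upper}.
\end{proof}

\section{Analysis}\label{sec:analysis}

This section proves the lower bound. It is convenient to admit arbitrary assemblies, not only those on $G$. For a set of nodes $T$, let $m(T)$ be the number of auxiliary unknowns \emph{shared across $T$}, i.e., occurring both in some $e_i$ with $i\in T$ and in some $e_j$ with $j\notin T$. For an assembly on $G$, $m(T)\le\sum_{F\in\partial T}m_F$.

\subsection{Almost additive projections}

Equip $\bbR^N$ with the inner product $\langle u,v\rangle=u^TAv$ and its norm $\|\cdot\|_A$. Let $V_T$ be the space of vectors vanishing outside $T$, and let $P_T$ be the orthogonal projection onto $V_T$. The trace norm, i.e., the sum of the singular values with respect to this inner product, is denoted by $\|\cdot\|_1$.

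\begin{lemma}\label{lem:add}
For every assembly of quality $K$ there are operators $Q_1,\dots,Q_N$ on $\bbR^N$ such that, for all $T$,
\[
E_T:=\sum_{i\in T}Q_i-P_T\qquad\text{satisfies}\qquad\|E_T\|_1\le\sqrt K\,\big(2m(T)+|\partial T|\big).
\]
\end{lemma}
\begin{proof}
Write $e_i=|L_i(u_i,z)|^2$ with linear maps $L_i$, and set $Lu=\big(L_i(u_i,z(u))\big)_{i=1}^N$. Then
\[
\|u\|_A^2\le|Lu|^2\le K\|u\|_A^2,
\]
so $L$ has a left inverse $L^\dagger$ of norm at most one. Let $\chi_T$ retain the blocks with $i\in T$ and set the others to zero. Define $Q_i=L^\dagger\chi_{\{i\}}L$. Then $E_T=L^\dagger D_T$, where
\[
D_T=\chi_TL-LP_T=\chi_TL(I-P_T)-\chi_{T^c}LP_T.
\]
The last two terms have orthogonal ranges. Therefore,
\[
|D_Tu|^2\le K\|(I-P_T)u\|_A^2+K\|P_Tu\|_A^2=K\|u\|_A^2.
\]
It remains to bound the rank of $D_T$.

Let $u\in V_T$ and suppose that the shared coordinates of $z(u)$ vanish. Set to zero all coordinates of $z(u)$ that occur in no $e_i$ with $i\in T$. This leaves the energies in $T$ unchanged and makes those outside $T$ zero. Since $z(u)$ is a minimizer, the energies outside $T$ were already zero, that is, $\chi_{T^c}Lu=0$. Thus $\chi_{T^c}LP_T$ has rank at most $m(T)$.

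Next, let $u$ be orthogonal to $V_T$, so that $(Au)_i=0$ for $i\in T$. If $u$ vanishes at the outer ends of the faces in $\partial T$, then $A_{TT}u_T=0$ and hence $u\in V_{T^c}$. If the shared coordinates of $z(u)$ also vanish, the preceding argument gives $\chi_TLu=0$. Thus $\chi_TL(I-P_T)$ has rank at most $m(T)+|\partial T|$.
\end{proof}

\subsection{A ladder}

For $v,v'\in\bbR^{\{0,\dots,64\}}$, define
\begin{equation}\label{eq:ladder}
b(v,v')=\sum_{i=0}^{63}\big[(v_{i+1}-v_i)^2+(v'_{i+1}-v'_i)^2\big]+\frac12\sum_iq_i(v_i-v'_i)^2,
\end{equation}
where
\[
(q_{28},q_{30},q_{33},q_{34})=\big(\tfrac12,\,-\tfrac12,\,2,\,-\tfrac12\big)
\]
and all other $q_i$ are zero. This is the energy of two wires joined by four \emph{rungs}. A pair $(v,v')$ is called \emph{interior} if both components vanish at $i=0$ and $i=64$.

\begin{lemma}\label{lem:ladder}
The form $b$ has the following properties.
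\begin{enumerate}
\item[(i)] It is positive definite on interior pairs. Its minimum for prescribed end values is $\frac1{64}\big[(v_{64}-v_0)^2+(v'_{64}-v'_0)^2\big]$.
\item[(ii)] The entries of the minimizer are at most three times the largest end value in modulus. The entries of an interior pair are at most $17\,b(v,v')^{1/2}$ in modulus.
\item[(iii)] There are interior pairs $f$ and $h$, with the squared cosine of their $b$-angle greater than $7/13$, such that both components of $f$ are equal and vanish for $i\le31$, the first component of $h$ vanishes for $i\ge32$, and the second component of $h$ vanishes for $i\ge30$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $w^\pm=(v\pm v')/\sqrt2$. Let $g_i=1$, except that
\[
(g_{29},g_{30},g_{31},g_{32},g_{33})=\big(\tfrac32,\,2,\,\tfrac32,\,1,\,\tfrac12\big).
\]
Then $q_i=(g_{i-1}-2g_i+g_{i+1})/g_i$ for $0<i<64$. With $\phi_i=w^-_i/g_i$, expanding the squares gives Jacobi's classical identity
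\begin{equation}\label{eq:jacobi}
b=\sum_{i=0}^{63}(w^+_{i+1}-w^+_i)^2+\sum_{i=0}^{63}g_ig_{i+1}(\phi_{i+1}-\phi_i)^2.
\end{equation}
For $i=28,\dots,33$, the resistances $1/(g_ig_{i+1})$ are
\[
\tfrac23,\quad\tfrac13,\quad\tfrac13,\quad\tfrac23,\quad2,\quad2.
\]
Their sum is $6$, and all other resistances equal one. Both chains in \eqref{eq:jacobi} therefore have total resistance $64$, which proves (i).

For the minimizer, $w^+$ and $\phi$ lie between their end values. For an interior pair, $|w^+_i|$ and $|\phi_i|$ are at most $8\sqrt b$. Since $g_i\le2$ and $24/\sqrt2<17$, (ii) follows.

For $f$, take $w^-=0$, let $w^+_i=0$ for $i\le31$, and let $w^+_i=(64-i)/32$ for $i\ge32$. Its energy is $33/32$.

For $h$, take $w^+_i=w^-_i=1$ for $i=30,31$ and $w^+_i=w^-_i=0$ for $i\ge32$. Set both to zero at $i=0$ and minimize the energy over $0<i<30$. The resistances between $0$ and $30$ are $30$ for $w^+$ and $29$ for $\phi$. Also, $\phi_{30}=\frac12$ and $\phi_{31}=\frac23$. The energy of $h$ is thus
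\[
\Big(\frac1{30}+1\Big)+\Big(\frac1{116}+\frac1{12}+\frac23\Big)<\frac95.
\]
Only the step from $31$ to $32$ contributes to the $b$-inner product of $f$ and $h$, which equals $-1$. The squared cosine exceeds $\frac{32}{33}\cdot\frac59=\frac{160}{297}>\frac7{13}$.
\end{proof}

\subsection{The matrices}

Fix $s\ge1$. Take $2^s$ \emph{wires}, indexed by $y\in\{0,1\}^s$, each a copy of $[0,1]$. For $0\le k\le s$, let $X_k=64^{-k}\bbZ\cap[0,1]$, and let $\cU_k$ be the space of functions on $\{0,1\}^s\times X_k$ that vanish at both ends of every wire.

A \emph{cell of level $k\ge1$} consists of two wires that differ only in the bit $y_k$, restricted to an interval between consecutive points of $X_{k-1}$. The wire with $y_k=0$ is listed first. The cell contains $65$ points of $X_k$ on each wire, and these are identified with the nodes of the ladder \eqref{eq:ladder}. Let $R_k[u]$ be the sum of the rung terms $\frac12\sum_iq_i(v_i-v_i')^2$ over all cells of level $k$. On $\cU_k$, define
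\[
A_k[u]=64^k\sum_y\sum_{x\in X_k\setminus\{1\}}\big(u(y,x+64^{-k})-u(y,x)\big)^2+\sum_{l=1}^k64^lR_l[u].
\]
The matrix of interest is $A=A_s$. Its order is $N=2^s(64^s-1)$. Rungs of level $l$ are attached only at points of $X_l\setminus X_{l-1}$, so every node meets at most one rung. Thus $A$ has at most four nonzeros per row.

The form $A_k$ is the sum of $64^kb$ over the cells of level $k$ and of rung terms involving only $X_{k-1}$. By Lemma~\ref{lem:ladder}(i), minimizing over the values in $X_k\setminus X_{k-1}$ turns $A_k$ into $A_{k-1}$. Since $\cU_0=\{0\}$, induction shows that all $A_k$ are SPD. The minimizing extension $\cU_{k-1}\to\cU_k$ is an isometry. Its range and the spaces of interior pairs of the cells of level $k$ form an orthogonal decomposition of $\cU_k$.

Functions in $\cU_k$ are henceforth identified with their repeated extensions to $\cU_s$. Two consequences are needed.
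\begin{enumerate}
\item[(O)] The spaces of interior pairs of all cells, of all levels, form an $A$-orthogonal decomposition of $\cU_s$.
\item[(L)] Let $I$ be an interval between consecutive points of $X_k$. On wire $y$ over $I$, the extension of a function in $\cU_k$ depends only on its values at the ends of $I$ on the wires that agree with $y$ in the first $k$ bits.
\end{enumerate}
Property (L) holds because the extension to level $l>k$ acts cell by cell and couples only wires that differ in bit $l$.

\begin{lemma}\label{lem:cond}
The matrix $A_s$ satisfies $\cond(A_s)\le2^{19s}$.
\end{lemma}
\begin{proof}
Every edge has a conductance of modulus at most $64^s$, so $\lambda_{\max}\le6\cdot64^s$. Let $\|u\|_A=1$ and decompose $u$ according to (O). By Lemma~\ref{lem:ladder}(ii), its component of level $k$ is bounded by $17\cdot8^{-k}$ on $X_k$, and each extension increases this bound by a factor of at most three. Hence
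\[
\max|u|\le\sum_{k=1}^s17\cdot8^{-k}3^{s-k}\le3^s.
\]
It follows that $|u|^2\le9^sN$ and $\cond(A_s)\le6\,(64\cdot128\cdot9)^s\le2^{19s}$.
\end{proof}

\subsection{Random subdomains}

For $k=1,\dots,s$, choose independently a pair of digits $(\alpha_k^0,\alpha_k^1)\in\{0,\dots,63\}^2$ with the following distribution. Each pair $(d,d)$ with $d\notin\{30,32\}$ has probability $1/64$, and each of the four pairs in $\{30,32\}^2$ has probability $1/128$. Both digits are uniformly distributed. Define
\[
x_y=\sum_{k=1}^s\alpha_k^{y_k}64^{-k},\qquad T=\{\text{nodes }(y,x):x\le x_y\}.
\]

\begin{lemma}\label{lem:cuts}
Let $x$ be the position of a rung of level $k$. On all wires with the same first $k-1$ bits, the nodes at $x$ lie on the same side of $T$. Consequently, $\partial T$ contains no rung, $|\partial T|\le2^s$, and each face belongs to $\partial T$ with probability at most $64^{-s}$.
\end{lemma}
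\begin{proof}
In base $64$, digit $k$ of $x$ is some $i\in\{28,30,33,34\}$ and all later digits are zero. The numbers $x_y$ in question have the same first $k-1$ digits. If these differ from the digits of $x$, they decide the comparison for all of the wires at once. Otherwise, $x\le x_y$ exactly when $i\le\alpha_k^{y_k}$. This does not depend on $y_k$, because the two digits are either equal or are $30$ and $32$, while $i\notin\{31,32\}$.

Thus only the edge that starts at $x_y$ can be cut on wire $y$. Finally, $x_y$ is uniformly distributed over $64^s$ values.
\end{proof}

\begin{theorem}[lower bound]\label{thm:lower}
Every assembly of quality $K$ for $A_s$ satisfies
\begin{equation}\label{eq:main}
\sqrt K\,\big(1+2^{1-s}\,\bbE\,m(T)\big)\ge\frac s{3328}.
\end{equation}
In particular, if the assembly is on the graph of $A_s$, then both its width and its size divided by $N$ are at least
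\begin{equation}\label{eq:width}
\frac s{6656\sqrt K}-\frac12.
\end{equation}
\end{theorem}
\begin{proof}
For every cell $\tau$, let $f_\tau\in\cU_s$ be the pair $f$ of Lemma~\ref{lem:ladder}(iii), placed in $\tau$, extended, and normalized. By (O), these vectors are orthonormal. Hence, with the operators of Lemma~\ref{lem:add},
\begin{equation}\label{eq:pinch}
\sum_\tau|\langle f_\tau,E_Tf_\tau\rangle|\le\|E_T\|_1\le\sqrt K\,\big(2m(T)+2^s\big).
\end{equation}
It is shown below that every level contributes at least $2^s/3328$ to the expectation of the left side.

Fix $k$ and fix the digits of all other levels. Let $T_{00}$, $T_{10}$, $T_{01}$, and $T_{11}$ be the sets obtained when $(\alpha_k^0,\alpha_k^1)$ equals $(30,30)$, $(32,30)$, $(30,32)$, and $(32,32)$, respectively. Abbreviate the corresponding operators by $P_{00}$, $E_{00}$, and so on. Membership of a node depends on only one of the two digits. Therefore,
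\[
\mathbf 1_{T_{00}}+\mathbf 1_{T_{11}}=\mathbf 1_{T_{10}}+\mathbf 1_{T_{01}}.
\]
The operators $Q_i$ cancel in the corresponding combination, leaving
\begin{equation}\label{eq:mixed}
E_{00}+E_{11}-E_{10}-E_{01}=P_{10}+P_{01}-P_{00}-P_{11}.
\end{equation}

Consider one of the $2^{s-1}$ pairs of wires $y,y'$ that differ only in bit $k$. The first $k-1$ digits of $x_y$ and $x_{y'}$ coincide. They select a cell $\tau$ of level $k$ on these wires, which is the same for all four sets. On every wire that agrees with $y$ in the first $k$ bits, the cut edge lies between the ladder positions $\alpha_k^{y_k}$ and $\alpha_k^{y_k}+1$ of $\tau$. The same holds for $y'$. By (L), extensions of interior pairs of $\tau$ vanish on all remaining wires.

The pair $f$ vanishes up to position $31$. By (L), $f_\tau$ then vanishes on $T_{00}$ and at the outer ends of all faces in $\partial T_{00}$. It is thus orthogonal to $V_{T_{00}}$, so
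\[
\langle f_\tau,P_{00}f_\tau\rangle=0.
\]
The two components of $h$ vanish from positions $32$ and $30$ on. By (L), the extension of $h$ from $\tau$ belongs to $V_{T_{10}}$. Since extension preserves angles,
\[
\langle f_\tau,P_{10}f_\tau\rangle>7/13.
\]
Exchanging the two components leaves $b$ and $f$ unchanged and gives the same bound for $P_{01}$. Finally, $\langle f_\tau,P_{11}f_\tau\rangle\le1$. Inserting these four estimates in \eqref{eq:mixed} yields
\[
\sum_{\beta,\beta'\in\{0,1\}}|\langle f_\tau,E_{\beta\beta'}f_\tau\rangle|\ge\frac1{13}.
\]

Each of the four sets has conditional probability $1/128$. Summing over the $2^{s-1}$ selected cells and averaging over the other digits gives
\[
\bbE\sum_{\tau\text{ of level }k}|\langle f_\tau,E_Tf_\tau\rangle|\ge\frac{2^{s-1}}{128\cdot13}=\frac{2^s}{3328}.
\]
Summation over $k$ and \eqref{eq:pinch} prove \eqref{eq:main}.

For an assembly on the graph, Lemma~\ref{lem:cuts} gives
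\[
m(T)\le2^s\max_Fm_F,\qquad\bbE\,m(T)\le64^{-s}\sum_Fm_F\le\frac{2^s}N\sum_Fm_F.
\]
Both assertions about \eqref{eq:width} follow.
\end{proof}

\begin{corollary}[worst-case width]\label{cor:sharp}
For $\kappa\ge2^{19}$ and $K>1$,
\[
\frac{c\ln\kappa}{\sqrt K}-\frac12\le m(\kappa,K)\le2+\frac1{\pi^2}\ln(16\kappa)\ln\frac{32}{\min\{1,K-1\}}.
\]
Thus, for each fixed $K>1$, $m(\kappa,K)$ is of exact order $\log\kappa$ as $\kappa\to\infty$. This remains true when only matrices with at most four nonzeros per row are admitted.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:upper} for the upper bound. For the lower bound, take $s=\lfloor(\log_2\kappa)/19\rfloor$ in Lemma~\ref{lem:cond} and Theorem~\ref{thm:lower}.
\end{proof}

The obstruction is not specific to unknowns shared by two elements. It persists for any locally assembled auxiliary problem with a local transfer operator.

\begin{corollary}[auxiliary space preconditioners]\label{cor:aux}
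Let $\cA$ be an SPD matrix of order $\hat N$, each of whose unknowns is attached to a node of the graph of $A_s$. Suppose that $\cA=\sum_i\cA_i$ with SPSD matrices $\cA_i$, and let $\Pi\colon\bbR^{\hat N}\to\bbR^N$ be surjective. Assume that $\cA_i$ and row $i$ of $\Pi$ involve only unknowns attached within graph distance $R$ of node $i$. Then
\[
\cond\big(\Pi\cA^{-1}\Pi^TA_s\big)\ge c\left(\frac{\log N}{1+2^R\hat N/N}\right)^2.
\]
\end{corollary}
\begin{proof}
Take $e_i=\cA_i[z]+M((\Pi z)_i-u_i)^2$. Then $S^{-1}=\Pi\cA^{-1}\Pi^T+M^{-1}I$. After rescaling, the quality of this assembly tends to the condition number in question as $M\to\infty$.

An unknown is shared across $T$ only if the ball of radius $R$ around its node meets both $T$ and $T^c$. This ball has a spanning tree with at most $3\cdot2^R$ edges. Lemma~\ref{lem:cuts} gives $\bbE\,m(T)\le3\cdot2^R64^{-s}\hat N$. Apply \eqref{eq:main} and $N<128^s$.
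\end{proof}

An additive Jacobi smoother is covered by appending $N$ unknowns to the auxiliary space. The graph can also be made geometric.

\begin{corollary}\label{cor:geom}
For every $s\ge1$ there are SPD matrices with condition number at most $2^{Cs}$, of each of the following two types, for which every assembly of quality $K$ on the matrix graph has width at least \eqref{eq:width}:
\begin{enumerate}
\item[(a)] seven-point matrices, whose graph is a finite induced subgraph of $\bbZ^3$;
\item[(b)] block matrices with at most two unknowns per node, whose graph is planar and has degree at most four.
\end{enumerate}
\end{corollary}
\begin{proof}
An off-diagonal entry $a$ of $A_s$ contributes $|a|(u_i-\sigma u_j)^2-|a|(u_i^2+u_j^2)$ to the energy, where $\sigma=-\sign a$. To subdivide this edge, replace the first square by a chain of $\ell$ squared differences from $u_i$ to $\sigma u_j$, each with weight $\ell|a|$. The new energy is $A_s[u]$ plus the energies of the deviations of the chains from linear interpolation. It is therefore positive definite with Schur complement $A_s$. Since $1\le|a|\le64^s$, its condition number is at most $2^{Cs}$ when all chain lengths are polynomial in $N$.

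An assembly for the subdivided matrix gives one for $A_s$ of the same quality. To obtain it, regard the new nodal values as auxiliary unknowns and add the form of each new node to that of an old node. By \eqref{eq:main}, it suffices to make this assignment so that every $T$ cuts at most $2^s$ faces of the new graph.

For (a), a graph of degree at most three has a subdivision of polynomial size that is an induced subgraph of $\bbZ^3$. It is obtained by placing the nodes far apart in a plane and routing every edge through its own horizontal layer. Assign each chain to one of its ends.

For (b), draw the wires horizontally in lexicographic order. Draw every rung between its two wires, in a thin strip around its position, with all crossings in general position. Subdivide the edges at the crossings and merge the two new unknowns at each crossing into one node. A rung of level $k$ crosses only wires with the same first $k-1$ bits and rungs between such wires at the same position. Assign each crossing to an old node at that position on one of these wires, using the crossed wire if there is one. By Lemma~\ref{lem:cuts}, $T$ again cuts at most one face per wire and no others.
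\end{proof}

\section{Examples on cycles}\label{sec:examples}

For odd $n\ge3$, let $A_{n,\mu}$ be the circulant matrix of order $n$ with stencil $(1,\,2-\mu,\,1)$. Its eigenvalues are $x-\mu$, where $x=2+\omega+\omega^{-1}$ and $\omega^n=1$. The smallest such $x$ is $x_n=4\sin^2(\pi/(2n))$. For $0<\mu<x_n$, the matrix is SPD although its symbol is negative near $\omega=-1$.

\subsection{Dependence on the accuracy}

The forms \eqref{eq:elem} depend only on the local stencil, and not on the position of the element or the length of the cycle. For constructions with this property, the product of logarithms in Theorem~\ref{thm:upper} is necessary, unless it exceeds a fixed power of $\kappa$. The integral used in the proof goes back to Newman \cite{Newman}.

\begin{proposition}
Let $p>100$ be odd, $\mu=x_p$, and $0<\varepsilon\le1/2$. The matrices $A_{n,\mu}$ with odd $n\in[3p/4,p-2]$ have spectra in $[cp^{-3},4]$. Suppose that a single SPSD form $e(u,z_-,z_+)$, with $z_\pm\in\bbR^m$, gives an assembly of quality $1+\varepsilon$ for all of them when it is repeated around the cycle. Then
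\[
m+1\ge c\min\{\sqrt p,\ \ln p\,\ln(1/\varepsilon)\}.
\]
\end{proposition}
\begin{proof}
Let $J=\lfloor p/8\rfloor$ and $\xi_j=x_{p-2j}-\mu$ for $0\le j\le J$. Then $\xi_0=0$, $\xi_J\le\mu$, and $cp^{-3}\le\xi_{j+1}-\xi_j\le Cp^{-3}$. This proves the assertion on the spectra.

Add a small multiple of $|z_-|^2$ to $e$, keeping the quality strictly below $1+\varepsilon'$, where $\varepsilon'=3\varepsilon/2$. The Schur complements are circulant with symbol $\sigma(\omega)=\min_{z\in\mathbb C^m}e(1,z,\omega z)$, where $e$ is extended as a Hermitian form. The symbol is nonnegative on the entire unit circle. It is a quotient of determinants of orders $m+1$ and $m$, the latter being positive. Both are invariant under $\omega\mapsto\omega^{-1}$, so they are polynomials in $\xi=x-\mu$ of degrees at most $m+1$ and $m$.

Thus $\varphi(\xi)=1-\sigma/\xi$ has numerator and denominator of degree at most $d=m+1$. It is continuous on $(0,\mu]$ and satisfies
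\[
\varphi\ge1\ \text{ on }[-\mu,0),\qquad|\varphi(\xi_j)|<\varepsilon'\ \text{ for }1\le j\le J.
\]
The equation $\varphi^2=\varepsilon'^2$ has at most $2d$ roots. Hence $|\varphi|<\varepsilon'$ on all but $2d$ of the intervals $[\xi_j,\xi_{j+1}]$, $1\le j<J$. The union $Z$ of these intervals satisfies $\int_Zd\xi/\xi\ge c\ln(J/(2d+1))$.

For every complex $\zeta$,
\[
\int_0^\infty\left|\ln\left|\frac{\xi+\zeta}{\xi-\zeta}\right|\right|\frac{d\xi}\xi\le\frac{\pi^2}2,
\]
since, for fixed $|\zeta|$, the integrand is largest when $\zeta$ is real. Applying this to the at most $2d$ zeros and poles of $\varphi$ gives
\[
c\ln\frac J{2d+1}\,\ln\frac1{\varepsilon'}\le\int_Z\ln\left|\frac{\varphi(-\xi)}{\varphi(\xi)}\right|\frac{d\xi}\xi\le\pi^2d.
\]
The result follows by distinguishing whether or not $2d+1\ge\sqrt J$.
\end{proof}

\subsection{Larger elements}

An alternative to interface unknowns is a splitting into larger overlapping pieces. For fixed $K$, the diameter of the pieces may then have to grow like $\sqrt\kappa$, whereas the width in Theorem~\ref{thm:upper} grows like $\log\kappa$.

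\begin{proposition}
Let $K\ge1$ and $A=A_{n,\mu}$ with $\mu=(1-1/(8K))x_n$, so that $\cond(A)\le8Kn^2$. If $A\preceq S\preceq KA$ and $S$ is a sum of SPSD matrices, each supported on at most $R+1$ consecutive nodes, then $R\ge n/(4\pi\sqrt K)$.
\end{proposition}
\begin{proof}
Assume $R\le n/7$, since otherwise there is nothing to prove. After averaging over rotations, $S$ is circulant. Its symbol is a polynomial $P(x)$ of degree at most $R$ that is nonnegative on $[0,4]$. Put $\beta=P(0)/x_n\ge0$ and $Q(x)=(P(x)-P(0))/x$.

The second smallest value of $x$ at an $n$-th root of unity is $x'=(3-x_n)^2x_n\in[4x_n,9x_n]$. The spectral inequalities imply
\[
Q(x_n)\le\tfrac18-\beta,\qquad Q(x')\ge\tfrac34-\tfrac\beta4,
\]
and $|Q|\le K+\beta$ at all $n$-th roots of unity. Bernstein's inequality extends the last bound to $|Q|\le2(K+\beta)$ on $[0,4]$. Markov's inequality then gives $|Q'|\le R^2K(1+\beta)$. Consequently,
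\[
\tfrac12(1+\beta)\le Q(x')-Q(x_n)\le8x_nR^2K(1+\beta),
\]
and $x_n\le\pi^2/n^2$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

Interface unknowns provide the element-by-element assembly property, up to spectral equivalence, for every sparse SPD matrix. When the interfaces are the edges of the matrix graph and the equivalence constant is fixed, the worst-case number of unknowns per interface is of exact order $\log\kappa$. A formula that uses one row at a time attains this order, and no global optimization of the element matrices can improve it in the worst case.

The results have limitations. The constants in the lower bound are very small, so its significance is asymptotic. Its dependence on $K$ is not claimed to be sharp, and the factor $\log(1/\varepsilon)$ is proved necessary only for the stencil-based constructions of Section~\ref{sec:examples}. The lattice domains in Corollary~\ref{cor:geom} are perforated. It remains open whether the logarithm in Proposition~\ref{prop:grid} is needed when all edges of a full uniform grid are available. Finally, the penalties in \eqref{eq:elem} are large, and nothing is proved here about rounding errors or about the dimension of the spectral coarse spaces that these element matrices generate. Choosing an assembly that also keeps those spaces small is a natural next problem.

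\end{document}
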